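\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dm}{D_{\max}}
\newcommand{\Dl}{\underline{D}}

\begin{document}

\title{From Fourth Root to Square Root: Tight Error Bounds for Sampling-Based Distinct Combination Estimation with Known Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A query optimizer often has to predict the number of groups of a multi-attribute GROUP-BY query from a sample of $n$ out of $N$ rows and from marginal statistics. Zhang, Yang, Wang and Sui recently gave a lower bound of order $(N/n)^{1/4}$ on the ratio error for two attributes with known marginals. Without marginals the optimal error has order $(N/n)^{1/2}$, so their bound leaves room for a polynomial gain. We show that for $\sqrt N\le n\le N/2$ the gain is only logarithmic: the optimal error is $\Theta\big(\sqrt{(N/n)/\ln(N/n)}\big)$. More generally, we determine the optimal error up to constant factors for every sample size, every failure probability up to $1/3$, and every fixed family of known marginals on any number of attributes. The family enters the rate only through its fractional edge cover number. The lower bound matches moments while keeping all marginals exactly fixed, and an explicit estimator attains it.
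\end{abstract}

\section{Introduction}
The choice of an aggregation operator depends on the number $D$ of distinct combinations of the grouping attributes. Storing this number for every attribute set is too expensive. Systems therefore keep a row sample and statistics on single attributes or on a few small attribute sets. For a query that groups by brand and size, for instance, the optimizer may know how often each brand and each size occurs, but it sees their pairing only in the sample. We ask how accurately $D$ can be estimated from this information.

\textbf{\underline{Background:}}
From a sample alone, the best worst-case ratio error at constant confidence has order $\sqrt{N/n}$ \cite{charikar}. Freitag and Neumann \cite{freitag} showed that per-attribute information improves estimates in practice. Zhang et al.\ \cite[Theorem~1]{zhang} then studied two attributes with known marginals. Their theorem states that, for $\gamma>e^{-4n}$, every estimator incurs on some relation an error of at least
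\begin{equation}\label{eq:old}
\Big(\frac{N-n}{4n}\ln\frac1\gamma\Big)^{1/4}
\end{equation}
with probability at least $\gamma$. We know of no stronger bound in this model and of no estimator that matches \eqref{eq:old}. Three questions arise.

\noindent\textbf{Q1.} Is the fourth root the true error rate when the marginals are known?

\noindent\textbf{Q2.} How does the rate change with more attributes, multi-attribute marginals, or higher confidence?

\noindent\textbf{Q3.} How should an estimator use the marginals in order to be optimal?

\textbf{\underline{Contributions and Findings:}}
We answer all three up to constant factors.

\textbf{(1) We find the optimal error for two attributes.} For $n\le N/2$ and $\gamma=1/3$ it has order
\begin{equation}\label{eq:two}
N^{1/4}\sqrt{\frac{\ln(1+\sqrt N/n)}{\ln(N/n)}} .
\end{equation}
For $n\ge\sqrt N$ this is of order $\sqrt{(N/n)/\ln(N/n)}$, almost the square of \eqref{eq:old}.

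\textbf{(2) We give one formula for all families of marginals.} Theorem~\ref{thm:main} covers every $1\le n<N$ and every $\gamma\le1/3$.

\textbf{(3) We construct an optimal estimator.} It uses the marginals to split the combinations into two classes. One class is provably small. The other has bounded multiplicities and is handled by a linear function of its sample profile.

\textbf{\underline{Organization:}}
Section~\ref{sec:concepts} states the problem and reviews earlier bounds, and Section~\ref{sec:setup} fixes parameters and tools. Section~\ref{sec:main} presents the main theorem. Its two halves are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the findings and conclude.

\section{From Samples to Marginals: Concepts and Known Bounds}\label{sec:concepts}
This section defines the model, groups the earlier results by technique, and explains what they leave open.

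\subsection{Problem Definition}
A relation $\RR$ is a list of $N$ rows over $k$ categorical attributes with unrestricted domains. Let $D$ be its number of distinct rows, also called combinations. Fix a family $\HH$ of nonempty proper subsets of $\{1,\dots,k\}$ whose union is $\{1,\dots,k\}$. For $S\in\HH$, the \emph{$S$-marginal} records how many rows have each value of the projection $\pi_S$.

\begin{definition}[Estimation with Known Marginals]
An estimator, possibly randomized, receives $N$, all $S$-marginals for $S\in\HH$, and $n$ rows drawn uniformly without replacement. It outputs $\hat D>0$, with
$\mathrm{error}(\hat D)=\max\{\hat D/D,\,D/\hat D\}$.
The \emph{optimal error} $E^*=E^*_{\HH}(N,n,\gamma)$ is the infimum of all $\alpha$ for which some estimator satisfies $\Pr[\mathrm{error}(\hat D)>\alpha]\le\gamma$ on every relation with $N$ rows.
\end{definition}

\begin{definition}[Fractional Edge Cover Number]
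The number $\rho=\rho(\HH)$ is the minimum of $\sum_{S\in\HH}x_S$ over all $x_S\ge0$ with $\sum_{S\ni i}x_S\ge1$ for every attribute $i$.
\end{definition}

Since all sets in $\HH$ are proper, $\rho>1$. Single-attribute marginals give $\rho=k$, and the marginals of all $j$-element sets give $\rho=k/j$. The setting of \cite{zhang} is $\HH=\{\{1\},\{2\}\}$, with $\rho=2$.

\subsection{Taxonomy of Existing Bounds}
Earlier work falls into three groups. Table~\ref{tab:bounds} compares the bounds that concern ratio error.

\begin{table}[ht]\footnotesize
\centering
\caption{Ratio error for two attributes, $\gamma=1/3$ and $\sqrt N\le n\le N/2$.}
\label{tab:bounds}
\begin{tabular}{lcll}
\toprule
Work & Marginals & Order & Type\\
\midrule
\cite{charikar} & unknown & $\sqrt{N/n}$ & tight\\
\cite{zhang} & known & $(N/n)^{1/4}$ & lower bound\\
This paper & known & $\sqrt{(N/n)/\ln(N/n)}$ & tight\\
\bottomrule
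\end{tabular}
\end{table}

\noindent\underline{\textbf{Hidden-row Bounds:}}
Charikar et al.\ \cite{charikar} compare two relations that differ in so few rows that the sample may miss them all. Zhang et al.\ \cite{zhang} make the marginals agree by comparing a diagonal with a full grid. Proposition~\ref{prop:hide} below extends their argument to general $\HH$.

\noindent\underline{\textbf{Polynomial-based Bounds:}}
Lower bounds for support size by moment matching were developed in \cite{rrss,vv,wy}. Wu and Yang \cite{wy,wy2} built linear estimators from polynomial approximation. Ferreira Pinto and Harms \cite{fh} used such estimators to certify lower bounds on support size. Wang \cite{wang} and Bao, Gao and Yao \cite{bgy} obtained optimal support size testers, the latter with the Fej\'er polynomial. Our Lemmas~\ref{lem:moments} and~\ref{lem:poly} are variants of these techniques.

\noindent\underline{\textbf{Projection-based Bounds:}}
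The estimator of \cite{freitag} caps its estimate by the product of the single-attribute distinct counts. The general form of this cap follows from Shearer's inequality \cite{shearer} and is known for joins as the AGM bound \cite{agm}. We take from \cite{agm} the idea of sizing attribute domains by the dual linear program. Polynomial codes appear in size bounds for queries in \cite{glvv}.

\subsection{Limitations of Existing Bounds}
A sample can miss only about $N/n$ prescribed rows with constant probability, which is why the argument of \cite{zhang} stops at the fourth root. Moment matching allows the sample to meet many of the rows that differ. Its usual form, however, draws the frequencies independently, so the marginals vary and can reveal which case holds. Our main task is to match moments among relations whose marginals are identical.

\section{Analytical Setup}\label{sec:setup}
\underline{\textbf{Parameters.}}
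Throughout, $1\le n<N$ and $0<\gamma\le1/3$. Put
\begin{gather*}
N'=N-n,\qquad r=\frac1{\ln(N/N')},\qquad \ell=\ln\frac1\gamma,\\
\sigma=\frac1{\rho-1},\qquad \beta=\frac1{1+\sigma}=1-\frac1\rho .
\end{gather*}
Then $N'/n\le r\le N/n$. The symbol $\asymp$ denotes equality up to positive factors that depend only on $\HH$.

A real $Q>0$ and an integer $L\ge1$ form a \emph{feasible pair} if
\begin{equation}\label{eq:feas}
Q^{1+\sigma}L^2\le N'\quad\text{and}\quad Q^{\sigma}(QL/r)^L\le\ell .
\end{equation}
Let $\Psi$ be the larger of $1$ and the largest feasible $Q$. The latter equals
\begin{equation}\label{eq:psi}
\max_{L\ge1}\ \min\Big\{(N'/L^2)^{\beta},\ \big(\ell\,(r/L)^L\big)^{1/(L+\sigma)}\Big\}.
\end{equation}
In the lower bound, up to constants, $Q$ will be the ratio of two distinct counts and $L$ the number of matched moments.

\underline{\textbf{Tools.}}
We use the following standard results.
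\begin{enumerate}[leftmargin=20pt,label=T\arabic*)]
\item \emph{Projection bound} \cite{shearer,agm}. A set of tuples whose projection on each $S\in\HH$ has at most $s$ elements has at most $s^\rho$ elements.
\item \emph{Tail bounds.} A binomial variable $Y$ with mean $\mu$ satisfies $\Pr[Y\ge y]\le(e\mu/y)^y$ for $y>\mu$, and $\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$ for $0<\delta<1$. If $X$ counts the sampled rows among $s$ fixed rows, then $\EE e^{-\theta X}\le(1-\frac nN+\frac nNe^{-\theta})^s$ \cite{hoeffding}.
\item \emph{Bernstein--Freedman inequality} \cite{freedman}. Suppose a martingale has increments bounded by $b$ in absolute value and conditional variances summing to at most $v$. Then each of its tails at distance $s$ has probability at most $\exp(-s^2/(2v+2bs/3))$.
\item \emph{Harris' inequality} \cite{harris}. For decreasing events of independent bits, the probability of the intersection is at least the product of the probabilities.
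\item \emph{Markov brothers' inequality} \cite{rivlin}. If $\deg P\le m$ and $|P|\le1$ on $[0,w_0]$, then $|P^{(j)}|\le(2m^2/w_0)^j/j!$ on $[0,w_0]$.
\end{enumerate}

\section{How Much Do Known Marginals Help?}\label{sec:main}
We state the main theorem, evaluate it in closed form, and record three consequences.

\begin{theorem}\label{thm:main}
There are $c>0$, depending only on $\HH$, and an absolute constant $C$ such that the following hold for all $1\le n<N$ and $0<\gamma\le1/3$.
\begin{enumerate}[leftmargin=18pt,label=(\alph*)]
\item For every estimator there is a relation with $N$ rows on which $\Pr[\mathrm{error}(\hat D)\ge c\sqrt\Psi]>\gamma$.
\item Some estimator satisfies $\Pr[\mathrm{error}(\hat D)>C\sqrt\Psi]\le\gamma$ on every relation with $N$ rows.
\end{enumerate}
In particular, $E^*\asymp\sqrt\Psi$.
\end{theorem}

For $\rho=2$ and $\ell<4n$, the term $L=1$ of \eqref{eq:psi} already makes $\sqrt\Psi$ at least \eqref{eq:old}. The improvement comes from larger $L$.

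Some upper limit on $\gamma$ is necessary. With two attributes, $D$ lies between the larger single-attribute distinct count and $\sqrt N$ times that count. Multiplying the count by $N^{1/8}$ or $N^{3/8}$, as decided by a fair coin, gives error at most $N^{1/8}$ with probability at least $1/2$, even without a sample.

\begin{corollary}\label{cor:closed}
Let $n\le N/2$, so that $r\asymp N/n$. If $\ell\ge r^\sigma$, then $E^*\asymp\min\{N,r\ell\}^{\beta/2}$. If $\ell<r^\sigma$, put
\[
\Lambda=\ln\frac{e\,r^\sigma}{\ell},\qquad x=\frac{r/\Lambda}{(N/\Lambda^2)^\beta}.
\]
Then
\[
E^*\asymp
\begin{cases}
\sqrt{r/\Lambda}, & x\le1,\\[2pt]
N^{\beta/2}\min\{1,\ln(ex)/\Lambda\}^{\beta}, & x>1 .
\end{cases}
\]
For $\rho=2$ and $\gamma=1/3$ this gives \eqref{eq:two}.
\end{corollary}

\begin{proof}
Here $N'\asymp N$ and $r\ge1/\ln2$. The term $L=1$ of \eqref{eq:psi} is $\min\{N',r\ell\}^\beta\ge1$, so $\Psi$ equals \eqref{eq:psi}.

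Let $\ell\ge r^\sigma$ and let $(Q,L)$ be feasible. If $Q^\sigma>\ell$, then \eqref{eq:feas} gives $Q<r$, a contradiction. Hence $Q/r\le(\ell/Q^\sigma)^{1/L}\le\ell/Q^\sigma$. So $(Q,1)$ is feasible too, and the maximum is attained at $L=1$.

Let $\ell<r^\sigma$, so that $\Lambda>1$. The second entry in \eqref{eq:psi} is
\[
(r/L)\,(eL^\sigma)^{1/(L+\sigma)}\,e^{-\Lambda/(L+\sigma)},
\]
and its middle factor lies in $[1,e^{1+\sigma}]$. With $y=\Lambda/L$ and $\theta=L/(L+\sigma)\in[\beta,1]$ we obtain
\[
\Psi\asymp(N/\Lambda^2)^\beta\,\Phi,\qquad
\Phi=\max_L\min\{y^{2\beta},\,xye^{-\theta y}\}.
\]
For each $y_0\in(0,\Lambda]$, some $L$ gives $y\in[y_0/2,y_0]$.

If $x\le1$, then $\Phi\le x/\beta$, and the choice $y_0=1$ shows that $\Phi\asymp x$. If $x>1$, we claim that $\Phi\asymp\min\{\Lambda,\ln(ex)\}^{2\beta}$. For the upper bound, note that $y\le\Lambda$, and that $y>(2/\beta)\ln(ex)$ implies $xye^{-\theta y}\le ye^{-\beta y/2}\le2/\beta$. For the lower bound take $y_0=\min\{\Lambda,\frac12\ln(ex)\}$. Then $y\ge1/4$ and $xye^{-y}\ge ye^{y-1}\ge y^2\ge y^{2\beta}/16$.

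Finally, let $\rho=2$ and $\ell=\ln3<r$. Then $\Lambda\asymp\ln(N/n)$, $x=r/\sqrt N\asymp\sqrt N/n$ and $\ln(ex)\le\Lambda$. Both cases give $\Psi\asymp\sqrt N\ln(1+x)/\Lambda$.
\end{proof}

\textbf{O1: For two attributes and $\sqrt N\le n\le N/2$, exact marginals save a factor of order $\sqrt{\ln(N/n)}$.} This compares \eqref{eq:two} with the rate $\sqrt{N/n}$ of \cite{charikar}.

\textbf{O2: For large samples, richer marginals do not change this rate.} Let $\gamma=1/3$ and $N^{1/\rho}(1+\sigma\ln N)\le n\le N/2$. Then either $r$ is bounded or $x\le N^{1/\rho}\Lambda/n\le1$. Hence $E^*\asymp\sqrt{(N/n)/\ln(N/n)}$, even if the marginal of every proper attribute subset is known.

\textbf{O3: The fourth root is correct at very high confidence.} For two attributes and $r\le\ell\le n\le N/2$, we have $E^*\asymp(r\ell)^{1/4}$, which is the order of \eqref{eq:old}.

\section{Why Can No Estimator Do Better?}\label{sec:lower}
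This section proves Theorem~\ref{thm:main}(a). We first find small replacements of rows that preserve all marginals. We then apply them at random, with probabilities drawn from one of two laws with equal moments. The conclusion comes from the usual two-point argument.

\begin{lemma}\label{lem:two}
Let $\RR_0,\RR_1$ be random relations with $N$ rows and the same deterministic marginals. Suppose that
\[
\Pr[D(\RR_0)>D_0]+\Pr[D(\RR_1)<D_1]\le\delta,
\]
and that their samples can be coupled to agree with probability greater than $2\gamma+\delta$. Then every estimator has, on some relation, error at least $\sqrt{D_1/D_0}$ with probability greater than $\gamma$.
\end{lemma}

\begin{proof}
Run the estimator on both samples with the same random bits. With probability greater than $2\gamma$, the outputs agree and both bounds on $D$ hold. The product of the two errors is then at least $D_1/D_0$. So the claimed error has probability greater than $\gamma$ for one of the two random relations, and hence for one of its realizations.
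\end{proof}

\subsection{Which Changes Preserve All Marginals?}
By linear programming duality, there are integers $t\ge1$ and $t_1,\dots,t_k\ge0$ such that $\sum_{i\in S}t_i\le t$ for all $S\in\HH$ and $K:=\sum_it_i=\rho t$. Put $b=2^{|\HH|}$, and let $q\ge\max\{K,b\}$ be a power of two. Attribute $i$ takes values in $\FF_q^{t_i}$, so a row is an element of $\FF_q^K$.

Let $\CC\subset\FF_q^K$ be the Reed--Solomon code formed by evaluating the polynomials of degree less than $t$ at $K$ distinct points. Its size $d$ and its number of cosets $Q$ are
\[
d=q^t,\qquad Q=q^{K-t},\qquad\text{so}\quad d=Q^\sigma .
\]
Each $S\in\HH$ involves at most $t$ coordinates. By interpolation, $\pi_S(\CC)=\pi_S(\FF_q^K)$.

Choose a representative $z$ of each of the $Q-1$ cosets other than $\CC$. For each $S\in\HH$ choose $c_{z,S}\in\CC$ with $\pi_Sc_{z,S}=\pi_Sz$. Since the characteristic is two, these codewords lie in an additive subgroup $V_z\subseteq\CC$ of size exactly $b$. A \emph{block} is a pair $(z,B)$, where $B$ is a coset of $V_z$ in $\CC$. Membership in blocks and intersections of blocks refer to the sets $B$. There are $m_0=(Q-1)d/b$ blocks, and each codeword lies in $Q-1$ of them.

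\begin{lemma}\label{lem:trade}
For every block $(z,B)$, the sets $B$ and $B+z$ have the same marginals. The sets $B+z$, over all blocks, partition $\FF_q^K\setminus\CC$.
\end{lemma}

\begin{proof}
We have $\pi_S(v+z)=\pi_S(v+c_{z,S})$, and adding $c_{z,S}$ permutes $B$. For fixed $z$, the sets $B+z$ partition $\CC+z$.
\end{proof}

For example, with two attributes we may take $\CC$ to be the diagonal. Replacing $B$ by $B+z$ then consists of swaps of the form
\[
\{(u,u),(v,v)\}\ \longrightarrow\ \{(u,v),(v,u)\}.
\]
Such replacements are called trades in design theory; see \cite{kmm} for the related intercalates of Latin squares. Applying all of them gives the hidden-row bound.

\begin{proposition}\label{prop:hide}
If $Qd\le\min\{N'/2,\,r\ell/20\}$, then every estimator has, on some relation, error at least $\sqrt Q$ with probability greater than $\gamma$.
\end{proposition}

\begin{proof}
Fill the first $Qd$ rows with $Q$ copies of $\CC$ in $\RR_0$, and with all of $\FF_q^K$ in $\RR_1$. Set all other rows to $0$. The marginals agree by Lemma~\ref{lem:trade}, and the distinct counts are $d$ and $Qd$. The sample misses the first $Qd$ rows with probability
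\[
\prod_{i=0}^{Qd-1}\Big(1-\frac n{N-i}\Big)\ge\Big(\frac{N'}{N+n}\Big)^{Qd}\ge\Big(\frac{N'}N\Big)^{2Qd}.
\]
The last expression is $e^{-2Qd/r}\ge\gamma^{1/10}>2\gamma$. Apply Lemma~\ref{lem:two}.
\end{proof}

\subsection{What If the Sample Meets the Changed Rows?}
We need two laws with equal moments. One is usually zero, and the other usually equals a small positive number $a$.

\begin{lemma}\label{lem:moments}
Let $J\ge1$ be an integer, let $a>0$, and suppose $\eta=aJ^2\le1/8$. There are laws $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $J$ such that
\begin{gather*}
\nu_0(\xi\ne0)\le7\eta,\qquad \nu_1(\xi\ne a)\le7\eta,\\
\EE_{\nu_0}e^{J\xi/2}\le1+7\eta .
\end{gather*}
\end{lemma}

\begin{proof}
For $1\le i\le J$ put $x_i=i^2/J^2$ and
\[
\lambda_i=2(-1)^{i+1}\binom{2J}{J+i}\Big/\binom{2J}{J},\qquad
\omega_i=\frac{a\lambda_i}{x_i-a}.
\]
If $\deg f<J$, the $2J$-th difference of the even polynomial $i\mapsto f(i^2/J^2)$ vanishes. That is, $f(0)=\sum_i\lambda_if(x_i)$. Take $f(x)=(F(x)-F(a))/(x-a)$ with $\deg F\le J$ to get
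\[
\Big(1+\sum_i\omega_i\Big)F(a)=F(0)+\sum_i\omega_iF(x_i).
\]
We have $|\lambda_i|=2\prod_{j=1}^i\big(1-\frac i{J+j}\big)\le2e^{-i^2/(2J)}$ and $x_i-a\ge x_i/2$. Therefore
\begin{equation}\label{eq:omega}
\sum_i|\omega_i|e^{Jx_i/2}\le4\eta\sum_ii^{-2}\le7\eta<1 .
\end{equation}
It follows that the measures
\[
\delta_0+\sum_{\omega_i>0}\omega_i\delta_{x_i},\qquad
\Big(1+\sum_i\omega_i\Big)\delta_a+\sum_{\omega_i<0}|\omega_i|\delta_{x_i}
\]
are nonnegative and have equal moments of orders $0,\dots,J$. Their common mass is at least $1$. Normalize them to obtain $\nu_0$ and $\nu_1$. The three bounds follow from \eqref{eq:omega}.
\end{proof}

\begin{proposition}\label{prop:layers}
Let $L\ge1$ be an integer and $M=128b^3QL^2$. Suppose that
\begin{gather}
dM\le N,\qquad \ell\le n\le\frac N{32},\qquad \ell\le\frac d{2100b^3},\label{eq:c1}\\
4d\Big(\frac{32eMn}{NL}\Big)^L\le\frac\ell{10}.\label{eq:c2}
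\end{gather}
Then every estimator has, on some relation, error at least $\sqrt{Q/48}$ with probability greater than $\gamma$.
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:moments} with $J=bL$ and $a=1/M$, so that $\eta=1/(128bQ)$.

\emph{Step 1: the relations.}
To build $\RR_j$, $j\in\{0,1\}$, draw a bias $\xi_\tau\sim\nu_j$ independently for each block $\tau$. Then form $M$ \emph{layers}. In each layer, \emph{mark} each block $\tau$ with probability $\xi_\tau$. Given the biases, all marks are independent. A marked block is \emph{active} in its layer if it meets no other block marked in that layer. This way of resolving conflicts is familiar from Luby's independent set algorithm \cite{luby}.

Layer $i$ has one position $(i,v)$ for each $v\in\CC$. The row at this position is $v+z$ if $v$ lies in a block $(z,B)$ that is active in layer $i$, and is $v$ otherwise. The remaining $N-dM$ rows are $0$. Active blocks of a layer are disjoint. By Lemma~\ref{lem:trade}, every layer therefore has exactly the marginals of $\CC$. So $\RR_0$ and $\RR_1$ have the same deterministic marginals.

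\emph{Step 2: the distinct counts.}
Call a block \emph{exceptional} if its bias differs from $0$ in the case of $\RR_0$, or from $a$ in the case of $\RR_1$. The number $Y$ of exceptional blocks is binomial with mean at most $7\eta m_0\le7d/(128b^2)$. Since $7e/64<1/e$, T2 gives
\[
\Pr[Y>d/(2b^2)]\le e^{-d/(2b^2)} .
\]
Fix biases with $Y\le d/(2b^2)$. In $\RR_0$ only exceptional blocks can be marked, so $D(\RR_0)\le d+bY\le2d$.

In $\RR_1$, call a block \emph{clean} if it meets no exceptional block. In particular, a clean block is not exceptional. At most $bY(Q-1)\le m_0/2$ blocks are not clean. A clean block is active in a given layer with probability at least $a(1-a)^{bQ}\ge a/2$. It is therefore active in some layer with probability at least $1-e^{-1/2}>1/3$. Let $X$ count the clean blocks that are active in some layer. Then $\EE X\ge m_0/6$.

The variable $X$ depends on at most $Mm_0$ independent marks, each of bias $a$. Adding a mark either activates that one block or deactivates at most $b$ blocks, so it changes $X$ by at most $b$. The martingale that exposes these marks one at a time has increments at most $b$ and total conditional variance at most $Mm_0ab^2=m_0b^2$. By T3 and $m_0\ge d/b$,
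\[
\Pr[X<m_0/12]\le e^{-m_0/(300b^2)}\le e^{-d/(300b^3)} .
\]
Outside this event, Lemma~\ref{lem:trade} gives $D(\RR_1)\ge bX\ge Qd/24$. By \eqref{eq:c1}, the first hypothesis of Lemma~\ref{lem:two} thus holds with
\[
D_0=2d,\qquad D_1=Qd/24,\qquad \delta=3\gamma^7 .
\]

\emph{Step 3: quiet samples do not separate the two cases.}
A position $(i,v)$ \emph{reaches} a codeword $u$ if $u=v$, or if some block marked in layer $i$ contains both $u$ and $v$. The \emph{transcript} of a set $I$ of positions consists of $I$ and the following marks: for each $(i,v)\in I$ and each $u$ that it reaches, whether each block containing $u$ is marked in layer $i$.

The transcript determines which codewords each position of $I$ reaches, and it determines the rows at $I$. Any assignment of marks that agrees with the listed ones gives the same transcript. Suppose a possible transcript lists block $\tau$ as marked in $s_\tau$ layers and as unmarked in $s'_\tau$ layers. Its probability under $\RR_j$ is then
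\begin{equation}\label{eq:lik}
\binom Nn^{-1}\prod_\tau\EE_{\nu_j}\big[\xi^{s_\tau}(1-\xi)^{s'_\tau}\big].
\end{equation}

Call $I$, and its transcript, \emph{quiet} if no codeword is reached by positions of $I$ from $L$ different layers. A block is listed in a layer only if one of its $b$ codewords is reached from that layer. In a quiet transcript, therefore, $s_\tau+s'_\tau\le bL=J$ for all $\tau$, and \eqref{eq:lik} does not depend on $j$. So the two samples can be coupled to agree with at least the probability that the sample of $\RR_0$ is quiet.

\emph{Step 4: quiet samples are likely enough.}
We work with $\RR_0$. Call a set of $L$ positions \emph{bad} if they lie in different layers and reach a common codeword. Let $Z$ be the number of bad sets in the whole relation. A set of positions is quiet exactly when it contains no bad set.

Put $\zeta_u=\sum_{\tau\ni u}\xi_\tau$. Given the biases, the layers are independent, and in each layer the expected number of positions reaching $u$ is at most $1+b\zeta_u$. Lemma~\ref{lem:moments} gives
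\[
\EE(1+b\zeta_u)^L\le2^L\,\EE e^{J\zeta_u/2}\le2^L(1+7\eta)^Q\le2^{L+1}.
\]
Hence $\EE Z\le d\binom ML2^{L+1}\le2d(2eM/L)^L$.

Select each position independently with probability $p=16n/N\le1/2$. Given the marks, T4 shows that the selected set is quiet with probability at least $(1-p^L)^Z\ge e^{-2p^LZ}$. By Jensen's inequality and \eqref{eq:c2}, the unconditional probability is at least $\gamma^{1/10}$.

By T2, fewer than $n$ positions are selected with probability at most $e^{-7n}\le\gamma^7$. Otherwise a random $n$-subset of the selected set is a uniform sample, and subsets of quiet sets are quiet. So the sample of size $n$ is quiet with probability at least $\gamma^{1/10}-\gamma^7$. For $\gamma\le1/3$ this exceeds $2\gamma+3\gamma^7$, and Lemma~\ref{lem:two} applies.
\end{proof}

\subsection{Completing the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The error is always at least $1$. We may therefore assume that $\Psi$ exceeds a large constant depending on $\HH$. Let $(\Psi,L)$ be feasible. For any fixed $\epsilon\in(0,1)$ we can then choose $q$ so that
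\begin{equation}\label{eq:round}
2^{-K}\epsilon\Psi\le Q\le\epsilon\Psi .
\end{equation}
Fix $\epsilon_0>0$ with $4096eb^3\epsilon_0\le1$ and $40\epsilon_0^\sigma\le1$. Put $\kappa=(2^{-K}\epsilon_0)^\sigma/(2100b^3)<1$.

Suppose first that $\ell\le\min\{n,\kappa\Psi^\sigma\}$, and use \eqref{eq:round} with $\epsilon=\epsilon_0$. Feasibility gives $dM\le128b^3\epsilon_0N'\le N$. Since $\ell\le\Psi^\sigma$, it also gives $N/n\ge r\ge\Psi\ge32$. The choice of $\kappa$ gives the last condition of \eqref{eq:c1}. Moreover, $4d\le\Psi^\sigma/10$ and $32eMn/(NL)\le\Psi L/r$, so \eqref{eq:c2} follows from \eqref{eq:feas}. Proposition~\ref{prop:layers} now proves the claim.

In the remaining cases we have $\Psi^{1+\sigma}\le r\ell/\kappa$. Indeed, if $\ell>n$, then $r\ell\ge N'\ge\Psi^{1+\sigma}$. If $\ell>\kappa\Psi^\sigma$, then
\[
\frac\Psi r\le\Big(\frac\ell{\kappa\Psi^\sigma}\Big)^{1/L}\le\frac\ell{\kappa\Psi^\sigma}.
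\]
Use \eqref{eq:round} with $\epsilon=\kappa/20$. Then $Qd\le\min\{N'/2,r\ell/20\}$, and Proposition~\ref{prop:hide} proves the claim.
\end{proof}

\section{Can an Estimator Attain the Bound?}\label{sec:upper}
This section proves Theorem~\ref{thm:main}(b). From now on put
\[
Q=40\Psi,\qquad d=Q^\sigma,\qquad\text{so that}\quad d^\rho=Qd .
\]
No pair $(Q/20,L)$ is feasible. Hence, for every integer $L\ge1$,
\begin{equation}\label{eq:key}
QdL^2\le N'\quad\Longrightarrow\quad \ell<d\Big(\frac{QL}{20r}\Big)^L .
\end{equation}
Define
\[
m=\Big\lfloor\tfrac12\min\big\{\sqrt{N'/(Qd)},\ r/Q\big\}\Big\rfloor,\qquad p=\frac n{60N}.
\]

Call a combination of $\RR$ \emph{light} if, for some $S\in\HH$, its projection on $S$ occurs in at most $N/d$ rows. Call it \emph{heavy} otherwise. The marginals tell us whether a sampled row is light. A light combination has multiplicity at most $N/d$. The heavy combinations have at most $d$ projections on each $S\in\HH$, so by T1 there are at most $Qd$ of them.

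\subsection{How Should Light Combinations Be Weighted?}
The next lemma gives bounded weights under which every light combination contributes between order $1/Q$ and order $1$ in expectation.

\begin{lemma}\label{lem:poly}
Let $m\ge2$. There are a function $g$ on the nonnegative integers and a number $\Gamma\ge2$ such that $g(0)=0$, $|g|\le\Gamma$ and $6\Gamma^2\ell\le d$, and the following holds. For every integer $1\le w\le N/d$, the mean $G(w)=\EE\,g(\mathrm{Bin}(w,p))$ satisfies
\begin{equation}\label{eq:G}
\frac1{10800\,Q}\le G(w)\le\frac32,\qquad 1-(1-p)^w\le2G(w).
\end{equation}
\end{lemma}

\begin{proof}
Since $r\ge2mQ\ge160$, we have $N\le2N'$ and $p\ge1/(120r)$. Put $w_0=1080Qm^2$. With $T_m$ the Chebyshev polynomial, define the Fej\'er polynomial
\[
P(w)=\frac{1-T_m(1-2w/w_0)}{2m^2w/w_0}.
\]
It has degree $m-1$, and $P(0)=1$. Let $\Delta$ be the forward difference with step $1$, and set
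\[
g(j)=1-\Big(\frac{1-p}p\Big)^j\Delta^jP(0).
\]
Then $g(0)=0$. Newton's formula $P(w)=\sum_j\binom wj\Delta^jP(0)$ gives
\[
G(w)=1-(1-p)^wP(w).
\]

\emph{The range $1\le w\le w_0$.} Write $w=w_0\sin^2\theta$ with $0<\theta\le\pi/2$. Then $P(w)=\big(\frac{\sin m\theta}{m\sin\theta}\big)^2\in[0,1]$. So $G(w)\le1$, and $G(w)$ is at least as large as both $1-(1-p)^w$ and $1-P(w)$. If $m\theta>\pi/2$, then $m\sin\theta\ge\sqrt2$ and $P(w)\le1/2$. If $m\theta\le\pi/2$, then
\begin{align*}
1-P(w)&=\frac2{m^2}\sum_{i,j=1}^m\sin^2((i-j)\theta)\\
&\ge\frac{m^2\theta^2}{\pi^2}\ge\frac{m^2w}{10w_0}\ge\frac1{10800\,Q}.
\end{align*}
Here we used $|\sin y|\ge2|y|/\pi$ for $|y|\le\pi/2$ and $\sum_{i,j}(i-j)^2=m^2(m^2-1)/6\ge m^4/8$.

\emph{The range $w_0<w\le N/d$.} If this range is nonempty, then $\sqrt{N'/(Qd)}>3m\ge2m+2$. The definition of $m$ then forces $r/Q<3m$, so $pw_0\ge3m$. With $y=w/w_0>1$ we have $|P(w)|\le(4y)^m\le e^{2my}$ and $(1-p)^w\le e^{-3my}$. Thus $|G(w)-1|\le1/2$. This completes the proof of \eqref{eq:G}.

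\emph{The size of $g$.} For $j\ge m$ we have $g(j)=1$. For $j<m$, the mean value theorem for differences and T5 give
\[
|1-g(j)|\le\frac1{j!}\Big(\frac{2m^2}{pw_0}\Big)^j\le\frac{(r/Q)^j}{j!}\le\Big(\frac{er}{Qm}\Big)^m .
\]
The last step uses $r\ge Qm$ and $m^j/j!\le e^m$. Take $\Gamma=2(er/(Qm))^m$. Applying \eqref{eq:key} with $L=2m$ yields $\Gamma^2\ell\le4d(e/10)^{2m}\le d/6$.
\end{proof}

\subsection{The Estimator and Its Error}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\Dm$ be the largest number of distinct values in a known marginal, so that $\Dm\le D$. We construct a statistic $\Dl$ such that, with probability at least $1-\gamma$,
\begin{equation}\label{eq:sandwich}
\Dl/4\le D\le43201\,Q\,\Dl .
\end{equation}
The estimate $\hat D=\sqrt Q\,\Dl$ then has error $O(\sqrt\Psi)$. The estimator can tell from its input which of the following cases applies.

\emph{Case 1: $\Dm\le d$.} Take $\Dl=\Dm$. By T1, $D\le\Dm^\rho\le Q\Dm$.

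\emph{Case 2: $\Dm>d$ and $m\le1$.} Let $\Dl$ be the larger of $\Dm$ and the number of distinct sampled rows. Then $d<\Dl\le D$. If $N'<16Qd$, then $D\le\Dl+N'\le17Q\Dl$.

Otherwise $r<4Q$, and \eqref{eq:key} with $L=1$ gives $r\ell<Qd$. Fix one row for each combination, and let $X\le\Dl$ count the sampled rows among these $D$ rows. For $\theta=1+1/r$, T2 and $1-n/N=e^{-1/r}$ give
\[
\EE e^{-\theta X}\le\Big(e^{-1/r}\Big(1+\frac n{eN}\Big)\Big)^D\le e^{-D/(2r)} .
\]
By Markov's inequality, with probability at least $1-\gamma$,
\[
D\le2(r+1)X+2r\ell\le12Q\Dl .
\]

\emph{Case 3: $\Dm>d$ and $m\ge2$.} By \eqref{eq:key} with $L=1$, we have $\ell<Qd/r\le N'/r\le n$. Draw $n_1\sim\mathrm{Bin}(N,p)$ and keep a random $n_1$-subset of the sample. If $n_1>n$, set $\Dl=\Dm$ and count the run as a failure. This has probability at most $(e/60)^n\le e^{-3n}\le\gamma^3$. Outside this event, the subsample coincides with one that contains each row of $\RR$ independently with probability $p$. We analyze the latter.

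Let $f_j$ be the number of light combinations that occur exactly $j$ times in the subsample. With $g$ from Lemma~\ref{lem:poly}, put
\[
W=\sum_{j\ge1}g(j)f_j,\qquad \Dl=\max\{\Dm,W\}.
\]
Since $g(0)=0$, $W$ is a sum of independent terms $g(\mathrm{Bin}(w,p))$, one for each light combination, where $w$ is its multiplicity. Let $\mu=\EE W$. By \eqref{eq:G} and the bound on heavy combinations,
\begin{equation}\label{eq:mu}
\mu\le\tfrac32D,\qquad D\le Qd+10800\,Q\mu .
\end{equation}
Each term has second moment at most $\Gamma^2(1-(1-p)^w)\le2\Gamma^2G(w)$, so $\mathrm{Var}\,W\le2\Gamma^2\mu$. Each term differs from its mean by at most $2\Gamma$. By T3, with probability at least $1-2e^{-2\ell}$,
\[
|W-\mu|\le2\Gamma\sqrt{2\mu\ell}+\tfrac83\Gamma\ell\le\tfrac\mu2+6\Gamma^2\ell\le\tfrac\mu2+d .
\]
On this event $W\le\frac32\mu+d\le4D$ and $\mu\le2(W+d)\le4\Dl$. Together with \eqref{eq:mu}, these give \eqref{eq:sandwich}. The total failure probability is at most $2\gamma^2+\gamma^3<\gamma$.
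\end{proof}

\section{Discussion}\label{sec:disc}
\underline{\textbf{Main Findings.}}
We return to the three questions of the introduction.
\begin{itemize}[leftmargin=10pt]
\item \textbf{On Q1:} At constant confidence the fourth root cannot be attained in general. For two attributes and $n\ge\sqrt N$, the exponent of $N/n$ is $1/2$, as it is without marginals (\textbf{O1}).
\item \textbf{On Q2:} The optimal error has order $\sqrt\Psi$ in all cases. The cover number $\rho$ sets the rate for small samples and for very high confidence (\textbf{O3}). For large samples at constant confidence it affects only constants (\textbf{O2}).
\item \textbf{On Q3:} Three uses of the marginals suffice. They bound $D$ from below, they bound the number of heavy combinations, and they bound the multiplicity of light ones. The first bound absorbs the noise of the polynomial estimator.
\end{itemize}

\noindent\underline{\textbf{Research Opportunities.}}
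Two directions remain open.
\begin{itemize}[leftmargin=10pt]
\item \textbf{Sharpening the Constants:} Our results concern orders of growth. The constants are not optimized, and they do not give a numerical improvement over \eqref{eq:old} at practical table sizes. The constant $c$ also decreases with $\HH$, so the case of a number of attributes growing with $N$ is not settled.
\item \textbf{Going Beyond the Worst Case:} Theorem~\ref{thm:main} takes the worst case over all marginals. The optimal error for a given collection of marginals may be much smaller, and knowing it would give an optimizer a guarantee for each query.
\end{itemize}

\section{Conclusion}\label{sec:concl}
We determined, up to constant factors, the optimal ratio error for estimating the number of distinct combinations from a sample and any fixed family of exact marginals. For two attributes, constant confidence and $\sqrt N\le n\le N/2$, this raises the lower bound from $(N/n)^{1/4}$ to $\sqrt{(N/n)/\ln(N/n)}$, and an explicit estimator shows that the new bound is tight.

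\end{document}
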